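\documentclass[preprint]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Risk Minimization on Time Series with Volatility Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We minimize an empirical risk over $N$ assets using $T$ days of dependent
returns, with $N/T$ finite. The risk is the time average of a convex
Lipschitz function of the portfolio return, and the portfolios form a
bounded convex set. We prove that the optimal cost is asymptotically that
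of independent days drawn from the time-averaged forecast of the returns.
There are two conditions: averaged forecasts have bounded moments of some
order above two, and the forecast horizon times the information that they
carry is $o(N)$. Gaussianity, stationarity and mixing are not required.
When the averaged forecast is a Gaussian scale mixture and one-day forecasts
are non-degenerate, this establishes the replica phase diagram of expected
shortfall for volatilities which react to past returns. The order $N$ is
sharp: a weak rank-one feedback in a conditionally Gaussian martingale makes
the max-loss problem infeasible at ratios $N/T$ below $1/2$. The main tool
is a cavity formula which is exact at finite size.
\end{abstract}

\maketitle


\section{Introduction \label{sect:intro}}

Selecting a portfolio in the manner of Markowitz~\cite{marko} means
minimizing a risk that has been estimated on a single historical record. If
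the number $N$ of assets is comparable to the length $T$ of the record, the
optimizer fits noise, and beyond a critical ratio $N/T$ the problem has no
solution~\cite{kpn}. For the expected shortfall (ES) of independent Gaussian
returns, the replica method gives the critical line~\cite{ckm} and the
estimation error~\cite{ckp}. Ciliberti and M\'ezard~\cite{cm} asked what
remains of this picture for realistic time series. They multiplied Gaussian
returns by a clustered volatility sequence and found a deformed phase
diagram, which depends on the sequence only through its histogram.

In that calculation the volatilities are drawn first, and the days are then
independent. In a market, volatility reacts to returns. It grows after large
moves~\cite{boller}, more so after losses (the leverage
effect~\cite{gjr,bmp}), and it does so asset by asset. Freezing such a
volatility path does not leave independent days: in a GARCH model the path
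essentially reveals the size of every return. Portfolio selection under
GARCH has been examined by simulation~\cite{vhk}. It is also known that
feedback is not always harmless, since it can change the spectrum of the
sample covariance matrix~\cite{dz}.

The rigorous theory of high-dimensional risk minimization mostly concerns
independent observations. It includes Gaussian
comparison~\cite{gordon,toh}, leave-one-out expansions~\cite{elk},
universality theorems~\cite{ms,hs}, and recent descriptions of data which
have no Gaussian equivalent~\cite{yltl,zltl}. The closest result we know for
dependent observations is that of ref.~\cite{mha}. It compares logistic
regression with a Gaussian counterpart under block dependence,
finite-range dependence and some forms of mixing.

Here we give a criterion for the dependence between days to be irrelevant.
It applies to convex Lipschitz risks with arbitrary convex constraints and
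penalties on a bounded set of portfolios. It is stated in terms of
\emph{forecasts}, the conditional laws of future returns. Suppose that the
averaged forecasts have bounded moments of order $p>2$. Suppose also that
the forecasts made $m$ days ahead, averaged over any fixed fraction of the
record, can be described by $I$ bits. If $m(1+I)=o(N)$, the record can be
replaced by independent draws from the averaged forecast
(Theorem~\ref{th:main}). With $m=1$ this covers a common volatility which
depends on the whole past in any way. With $I=0$ it covers stationary
multivariate dynamics which forget their past in $o(N)$ days. The comparison
law need not be close to Gaussian. The condition $o(N)$ cannot be weakened
to $O(N)$ (Theorem~\ref{th:counter}).

The proof uses Lindeberg's replacement scheme, as in refs.~\cite{ms,hs}, and
the cavity idea~\cite{mpv} of computing the cost of one more observation. An
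elementary ancestor is Doob's theorem that a selection based on the past
preserves an independent sequence~\cite{doob}. The new ingredient is an
identity, valid in a weak random field, which expresses the cost of one more
day through the current optimal portfolio alone. It contains no Hessian and
no expansion.

Section~\ref{sect:general} states the theorem and checks its hypotheses on
three classes of models. Section~\ref{sect:one} derives the cavity formula,
and section~\ref{sect:many} completes the proof. In section~\ref{sect:ES} we
obtain the phase diagram of expected shortfall and construct the
counterexample. Section~\ref{sect:conclu} lists what is left open.


\section{The general setting \label{sect:general}}

The returns $x_1,\ldots,x_T\in\R^N$ are adapted to a filtration
$(\cF_t)_{t\in\mathbb{Z}}$, which may also contain hidden variables. The
process may depend on $N$, and we let $N\to\infty$ with
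$N/T\to r\in(0,\infty)$. Portfolios are scaled to have Euclidean norm $|w|$
of order one. The optimal cost is
\begin{equation}
  \cE(x_1,\ldots,x_T)=\min_{w\in W}
  \bigg\{\frac1T\sum_{t=1}^T f(w\cdot x_t)+R(w)\bigg\}\ .
  \label{eq:cost}
\end{equation}
Here $f$ is a fixed convex Lipschitz function. The set $W$ is non-empty,
compact, convex and contained in a ball of fixed radius about the origin,
and $R$ is continuous and convex. Both $W$ and $R$ are deterministic and may
depend on $N$. For a law $\pi$ on $\R^N$, we write $\E_\pi$ for the
expectation over $T$ independent days of law $\pi$, and we set
$e(\pi)=\E_\pi\cE$.

Fix $p>2$ and write $\mu(F)=\int F\,d\mu$. We measure laws through the
returns of single portfolios:
\begin{equation}
  \|\mu\|=\sup_{|w|\le1}\mu\big(|w\cdot x|^p\big)^{1/p}\ ,\qquad
  d(\mu,\nu)=\sup_{w\in\R^N}
  \frac{|\mu(e^{iw\cdot x})-\nu(e^{iw\cdot x})|}{1+|w|}\ .
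\end{equation}
Choose a horizon $m=m_N\ge1$, and define the two forecasts
\begin{equation}
  \mu_t=\text{law of $x_t$ given }\cF_{t-1}\ ,\qquad
  \nu_t=\text{law of $x_t$ given }\cF_{t-m}\ .
\end{equation}
A \emph{period} is a set of days $J=\{t:aT<t\le bT\}$ with $0\le a<b\le1$
fixed. The averages of the forecasts over $J$ are denoted by $\mu_J$ and
$\nu_J$.

We assume that there are a constant $K$, a deterministic finite set $\cP_N$
of laws with finite $p$-th moments, and for every period $J$ a random
element $\pi_J$ of $\cP_N$, such that
\begin{itemize}
\item[(H1)] $\limsup_N\E\big[\|\mu_J\|^p+\|\pi_J\|^p\big]\le K$;
\item[(H2)] $d(\nu_J,\pi_J)\to0$ in probability, and
  $m\log(2|\cP_N|)=o(N)$.
\end{itemize}
When $J$ is the whole record we write $\bar\mu$ for $\mu_J$ and $\pi$ for
$\pi_J$.

\begin{theorem}\label{th:main}
Assume (H1) and (H2).
\begin{itemize}
\item[(a)] $\cE(x_1,\ldots,x_T)-e(\pi)\to0$ in probability.
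\item[(b)] Suppose in addition that $R(w)-\lambda|w|^2$ is convex for a
fixed $\lambda>0$, and let $w^*$ be the optimal portfolio. For any
deterministic convex $1$-Lipschitz functions $O_N$,
$O_N(w^*)-\E_\pi O_N(w^*)\to0$ in probability.
\end{itemize}
\end{theorem}

The law $\pi$ may stay random in the limit, and it may depend on the returns
which enter the cost. Part (b) applies for instance to the norm of the
portfolio and to its out-of-sample risk under a fixed law with bounded
covariance.

\begin{proposition}\label{pr:models}
Conditions (H1) and (H2) hold in the following cases.
\begin{itemize}
\item[(i)] \emph{Common volatility with arbitrary feedback.}
$x_t=\sigma_tz_t$, where $\sigma_t\ge0$ is $\cF_{t-1}$-measurable with
$\E\sigma_t^p$ uniformly bounded. The $z_t$ are independent of $\cF_{t-1}$
and have a common law of bounded norm $\|\cdot\|$.
\item[(ii)] \emph{Memory shorter than $N$.} The process and its forecasts
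are stationary, $x_t$ has law $\pi$, $\E\|\mu_t\|^p$ is bounded, and
$\E\,d(\nu_t,\pi)\to0$ for some $m=o(N)$.
\item[(iii)] \emph{One GARCH volatility per asset.}
$x_{it}=\sigma_{it}z_{it}$, where the $z_t$ are independent $\mathcal N(0,C)$
vectors and $C$ is a correlation matrix of bounded operator norm. The
volatilities are the stationary solution of
$\sigma_{i,t+1}^2=\omega+A(z_{it})\sigma_{it}^2$. Here $\omega>0$ and the
function $A\ge0$ are fixed, and $\E A(z_{it})^s<1$ for some $s>2$. In this
case $p=\sqrt{2s}$ and $\pi$ is the stationary law of $x_t$.
\end{itemize}
\end{proposition}

The function $A$ need not be even, so (iii) includes the leverage effect.

\begin{proof}
(i) Take $m=1$ and $k=\lceil N^{1/4}\rceil$. Define $\pi_J$ like $\mu_J$,
with $\sigma_t$ replaced by $\min(\lfloor k\sigma_t\rfloor/k,k)$. Then (H1)
is clear, and $\E\,d(\mu_J,\pi_J)=O(1/k)$. The law $\pi_J$ is determined by a
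histogram with $k^2+1$ bins, so $|\cP_N|\le(T+1)^{k^2+1}=e^{o(N)}$.

(ii) Take $\cP_N=\{\pi\}$, and use the convexity of $\|\cdot\|^p$ and of $d$.

(iii) Take $\cP_N=\{\pi\}$ and the filtration of the $z_t$. Resample all
$z_{t'}$ with $t'\le t-j$ and mark the new variables by a prime. The
recursion gives $\E\sigma_{it}^{2s}<\infty$, and shows that
$\sigma_{it}^2-\sigma_{it}'^2$ decays geometrically in $j$ in $L^s$. With
$j=m=\lceil\sqrt N\rceil$ we get
$\E\,d(\nu_t,\pi)\le\E|x_t-x_t'|\to0$, which is (H2).

As $p^2=2s$, H\"older's inequality shows that $\sigma_{it}^p-\sigma_{it}'^p$
decays geometrically in $L^p$. So do the martingale differences
$\E[\sigma_{it}^p|\cF_{t-j}]-\E[\sigma_{it}^p|\cF_{t-j-1}]$. We apply
Burkholder's inequality for each $j$ and sum over $j$, as in
ref.~\cite{wu}. The average of $\sigma_{it}^p$ over $J$ is then within
$O(T^{-1/2})$ of its mean in $L^p$. Its maximum over $i$ therefore has
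expectation $\E\sigma_{it}^p+O(N^{1/p}T^{-1/2})$. Finally, for $|w|\le1$,
$\mu_t(|w\cdot x|^p)$ is at most a constant times
$\sum_iw_i^2\sigma_{it}^p$. This gives (H1).
\end{proof}

The bound on one-day forecasts in (H1) cannot be omitted. Let the odd days
be independent standard Gaussian vectors, and let $x_{2t}=\pm x_{2t-1}$ with
a random sign. This martingale difference sequence has $\nu_t=\mathcal
N(0,I)$ for $m=2$, yet its absolute deviation is that of only $T/2$
independent days.


\section{Cavity analysis: adding one day \label{sect:one}}

By rescaling we assume that $W$ lies in the unit ball and that $f$ is
$1$-Lipschitz. We also assume $f\ge0$; this restriction is removed at the
end of section~\ref{sect:many}.

Fix $\eps>0$, let $s=\eps\sqrt T$, and let $g$ be a standard Gaussian vector
independent of everything else. For a finite list $S$ of return vectors put
\begin{equation}
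  V(S)=\min_{w\in W}\bigg\{\sum_{x\in S}f(w\cdot x)+TR(w)
  +\frac{\eps T}2|w|^2+s\,g\cdot w\bigg\}\ ,
  \label{eq:V}
\end{equation}
and call $w_S$ the minimizer. A list may contain \emph{artificial} days,
drawn independently from given laws. Brackets $\av{\cdot}$ denote the
average over $g$ and over the artificial days, the real record being fixed.
For a fixed list of $T$ days,
\begin{equation}
  \big|\av{V(S)}/T-\cE(S)\big|\le\eps/2+\eps\sqrt{N/T}\ .
  \label{eq:reg}
\end{equation}
Let $S'$ be obtained by adding days to $S$. Since $f\ge0$, strong convexity
gives
\begin{equation}
  \frac{\eps T}2|w_{S'}-w_S|^2\le V(S')-V(S)
  \le\sum_{x\in S'\setminus S}f(w_S\cdot x)\ .
  \label{eq:mono}
\end{equation}
The \emph{cavity function} is $\Psi_S(x)=\av{V(S,x)-V(S)}$. To a vector $x$
we associate
\begin{equation}
  y=x\cdot w_S\ ,\qquad \zeta=x\cdot g/s\ ,\qquad \tau=|x|^2/s^2\ .
\end{equation}
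For fixed $x$, the variable $\zeta$ is centered Gaussian with variance
$\tau$.

\begin{lemma}[exact cavity formula]\label{le:cavity}
For every $S$ and $x$,
\begin{equation}
  \Psi_S(x)=\av{\Lambda(y,\zeta,\tau)}\ ,\qquad
  \Lambda(y,\zeta,\tau)=f(0)+\int_0^y\!da\int_0^{f'(a)}\!dc\;
  e^{c\zeta-c^2\tau/2}\ .
  \label{eq:cavity}
\end{equation}
\end{lemma}

\begin{proof}
We may fix the artificial days. By mollification and dominated convergence
we may take the function $f$ of the new day to be $C^1$. Write $h=sg$, and
let $y(h)$ be the value of $x\cdot w_S$ in the field $h$.

Let $U(a)$ be the minimum in (\ref{eq:V}) under the further constraint
$x\cdot w=a$. This is a strictly convex function on an interval. Let
$y_\theta$ minimize $U+\theta f$. Differentiating the minimum in $\theta$
gives
\[
  V(S,x)-V(S)=\int_0^1f(y_\theta)\,d\theta
  =f(0)+\int_0^1\!d\theta\int_\R da\,f'(a)
  \big[\one\{y_\theta>a\}-\one\{0>a\}\big]\ .
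\]
Fix $a$ and $\theta$, and set $c=\theta f'(a)$. The two strictly convex
functions $b\mapsto U(b)+\theta f(b)$ and $b\mapsto U(b)+cb$ have the same
domain. If $a$ lies in it, they have the same one-sided derivatives at $a$.
In all cases their minimizers are on the same side of $a$. The second
minimizer is $y(h+cx)$, so
\[
  \one\{y_\theta>a\}=\one\{y(h+cx)>a\}\ .
\]
The shift $cx$ is deterministic, and the law of $h+cx$ has density
$e^{c\zeta-c^2\tau/2}$ with respect to that of $h$. Therefore
\[
  \av{\one\{y_\theta>a\}-\one\{0>a\}}
  =\av{\big[\one\{y(h)>a\}-\one\{0>a\}\big]e^{c\zeta-c^2\tau/2}}\ .
\]
Integrating over $a$ and $\theta$, with $dc=f'(a)\,d\theta$, gives
(\ref{eq:cavity}).
\end{proof}

The reaction of the portfolio to the new day is contained in the correlation
between $y$ and $\zeta$. We shall use the formula in truncated form.

\begin{lemma}\label{le:trunc}
For every $\eta>0$ there is a continuous compactly supported function
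$\phi$ on $\R^2\times[0,\infty)$, Lipschitz in its first variable and
independent of $N$, such that $\psi_S(x)=\av{\phi(y,\zeta,\tau)}$ satisfies
\begin{equation}
  |\Psi_S(x)-\psi_S(x)|\le\eta\big(1+\av{y^2}+\tau\big)
  \qquad\text{for all $S$ and $x$.}
  \label{eq:trunc}
\end{equation}
Moreover, for every $\delta>0$ there is a constant $C$ such that, for all
$N$ and $S$ and all laws $\mu,\nu$,
\begin{equation}
  |\mu(\psi_S)-\nu(\psi_S)|\le\delta+C\,d(\mu,\nu)\ .
  \label{eq:cont}
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi:\R\to[0,1]$ be Lipschitz, equal to $1$ on $[-1,1]$ and to $0$
outside $[-2,2]$. Take $\phi=\Lambda\,\chi(\tau/L)\chi(y/L')\chi(\zeta/L')$.
By (\ref{eq:mono}), $0\le\Psi_S\le f(0)+\av{|y|}$. The first cutoff thus
causes an error at most $(f(0)+\av{|y|})\sqrt{\tau/L}$, which is
$O(L^{-1/2})(1+\av{y^2}+\tau)$. Since $|\Lambda|\le f(0)+|y|e^{|\zeta|}$,
for $\tau\le2L$ the other two cutoffs cause an error at most
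\[
  L'^{-1/2}\av{\big(f(0)+|y|e^{|\zeta|}\big)\big(|y|^{1/2}+|\zeta|^{1/2}\big)}
  \le C_L\,L'^{-1/2}\big(1+\av{y^2}\big)\ ,
\]
by Young's inequality. Choosing $L$ and then $L'$ proves (\ref{eq:trunc}).

For (\ref{eq:cont}), take new standard Gaussian vectors $g_1,\ldots,g_k$ and
replace $\tau$ by $k^{-1}\sum_j(x\cdot g_j/s)^2$. This multiplies $\tau$ by a
variable of law $\chi^2_k/k$. As $\phi$ is continuous with compact support,
the resulting change in $\psi_S(x)$ tends to zero with $1/k$, uniformly in
$N$, $S$ and $x$. We are left with the average of a continuous compactly
supported function of $k+2$ linear forms $u_j\cdot x$, where $\av{|u_j|}$ is
bounded. Approximate this function uniformly by a Schwartz function $F$.
By Fourier inversion, the integrals of $F$ under $\mu$ and $\nu$ differ by at
most a constant times
$d(\mu,\nu)\int|\hat F(\xi)|(1+\sum_j|\xi_j||u_j|)\,d\xi$. Averaging over
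the $u_j$ finishes the proof.
\end{proof}


\section{Cavity analysis: adding many days \label{sect:many}}

\subsection{Moving portfolios}

Condition (H1) concerns portfolios which are held fixed during a period,
whereas the optimal one moves every day. A deterministic chaining argument
bridges the gap.

\begin{lemma}\label{le:chain}
Let $(u_t)_{t\in J}$ be vectors, the first of which is zero. Suppose that
$|u_t-u_{t'}|^2\le\omega_t-\omega_{t'}$ for $t'\le t$, where
$0\le\omega_t\le\Omega$. Then
\[
  \sum_{t\in J}\mu_t\big((u_t\cdot x)^2\big)
  \le C_p\,\Omega\,|J|\,\|\mu_J\|^2\ .
\]
\end{lemma}

\begin{proof}
By scaling we may assume $\omega_t<\Omega=1$. Let $u_t^j=u_{t'}$, where $t'$
is the first day with
$\lfloor2^j\omega_{t'}\rfloor=\lfloor2^j\omega_t\rfloor$. Then $u_t^0=0$ and
$u_t^j\to u_t$. The difference $u_t^j-u_t^{j-1}$ has squared norm at most
$2^{1-j}$, and it is constant on each of at most $2^j$ intervals $I$ which
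partition $J$. Two uses of H\"older's inequality give
\[
  \sum_{t\in J}\mu_t\Big(\big((u_t^j-u_t^{j-1})\cdot x\big)^2\Big)
  \le2^{1-j}|J|^{2/p}\|\mu_J\|^2\sum_I|I|^{1-2/p}
  \le2\cdot2^{-j(1-2/p)}|J|\,\|\mu_J\|^2\ .
\]
Since $p>2$, the square roots of these bounds are summable in $j$, and
Minkowski's inequality concludes.
\end{proof}

\subsection{Exceptional days}

We next show that a small fraction of the days cannot carry a finite
fraction of the cost, even for a portfolio chosen with hindsight. The proof
is a compression argument in the spirit of ref.~\cite{lw}.

\begin{lemma}\label{le:ui}
There is $\alpha=\alpha(p)>1$ such that
$G=\sup_{|w|\le1}T^{-1}\sum_t|w\cdot x_t|^\alpha$ has the following property.
For all $K',\delta>0$ there is a constant $C$, depending only on
$p,K',\delta$ and a bound on $N/T$, with
$\Prob(G>C,\ \|\bar\mu\|\le K')\le\delta$.
\end{lemma}

\begin{proof}
We work on the event $\|\bar\mu\|\le K'$. Fix $a\in(2/p,1)$ and let $L$ run
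over $1,2,4,\ldots$ We count the days with $|w\cdot x_t|>L$.

The compensator of $\sum_t|x_t|^p$ is at most $TN^{p/2}K'^p$. By stopping
and Markov's inequality, $\sum_t|x_t|^p\le CTN^{p/2}$ except with probability
$\delta/2$. Then at most $CTL^{-ap/2}$ days have $|x_t|^2>L^aN$.

Let $|w|\le1$, and let $A$ be the set of days with $|w\cdot x_t|>L$ and
$|x_t|^2\le L^aN$. Call $s_t$ the sign of $w\cdot x_t$. Start from $u=0$ and
go through $A$ in chronological order. Whenever $s_t\,u\cdot x_t<L/2$, record
the pair $(t,s_t)$, and replace $u$ by the shortest vector which satisfies
$s_{t'}u\cdot x_{t'}\ge L$ for all recorded pairs. Since $w$ satisfies these
constraints, $|u|\le1$. The successive vectors are projections of the origin
on nested convex sets. Hence
\begin{equation}
  |u'-u|^2\le|u'|^2-|u|^2
  \label{eq:nested}
\end{equation}
whenever $u'$ comes after $u$. Each update moves $u$ by at least
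$L/(2|x_t|)$, so at most $k=4NL^{a-2}$ pairs are recorded. If $k<1$ then $A$
is empty, and if $k>T$ then $|A|\le k$. Suppose that $1\le k\le T$.

There are at most $(2eT/k)^k$ lists of at most $k$ pairs. Each list defines
a predictable path: $u_t$ is the shortest vector satisfying the listed
constraints of the days before $t$, and the path is frozen once these
constraints have no solution in the unit ball. Let $Z$ be the number of days
with $|u_t\cdot x_t|\ge L/2$. By (\ref{eq:nested}), Lemma~\ref{le:chain} and
Chebyshev's inequality, its compensator $\tilde Z$ is at most $CT/L^2$. Also
$\E\,e^{Z-(e-1)\tilde Z}\le1$. Therefore, except with probability $e^{-C'k}$,
all the lists satisfy
\[
  Z\le CT/L^2+k\log(2eT/k)+C'k\ .
\]
The values of $k$ form a geometric progression, so these probabilities add
up to less than $\delta/2$ when $C'$ is large. For the list produced by $w$
we have $|A|\le k+Z$.

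Altogether, for all $w$ and $L$, at most
$CT\big(L^{-ap/2}+L^{a-2}\log2L\big)$ days have $|w\cdot x_t|>L$. Summing
over $L$ proves the claim for any $\alpha$ between $1$ and
$\min(ap/2,2-a)$.
\end{proof}

Under (H1) we thus have $G=O_P(1)$. By H\"older's inequality, every set $A$
of days satisfies
\begin{equation}
  \sup_{w\in W}\frac1T\sum_{t\in A}f(w\cdot x_t)
  \le f(0)\frac{|A|}T+G^{1/\alpha}\Big(\frac{|A|}T\Big)^{1-1/\alpha}\ .
  \label{eq:few}
\end{equation}

\subsection{One block}

Fix $\eps$, $\eta$ and an integer $B$, and cut the record into the periods
$J_b=\{t:(b-1)T/B<t\le bT/B\}$. Consider one of them,
$J=\{t_0+1,\ldots,t_1\}$. A \emph{background} $S$ for $J$ consists of the
real days $x_1,\ldots,x_{t_0}$ and, for each later block, of as many
artificial days as it has days, drawn from some law in $\cP_N$. There are at
most $|\cP_N|^B$ backgrounds. Set
\[
  \mathrm{err}(\Omega)=C\eta(1+\Omega)+C_\eta\sqrt\Omega\ .
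\]
The constants may depend on $\eps$, $f$, $p$ and $r$, and only the second
depends on $\eta$. Neither depends on $B$.

\begin{lemma}\label{le:block}
Let $\Omega$ be $2/\eps$ times the right-hand side of (\ref{eq:few}) for
$A=J$. Uniformly over the backgrounds, the real days $x_J$ satisfy
\begin{equation}
  \big|\av{V(S,x_J)-V(S)}-|J|\,\nu_J(\psi_S)\big|
  \le|J|\big(1+\|\mu_J\|^2\big)\mathrm{err}(\Omega)+o_P(T)\ .
  \label{eq:real}
\end{equation}
If $\tilde x_J$ are $|J|$ artificial days of law $\tilde\pi$, and
$\tilde\Omega=2|J|(f(0)+\|\tilde\pi\|)/(\eps T)$, then
\begin{equation}
  \big|\av{V(S,\tilde x_J)-V(S)}-|J|\,\tilde\pi(\psi_S)\big|
  \le|J|\big(1+\|\tilde\pi\|^2\big)\mathrm{err}(\tilde\Omega)\ .
  \label{eq:art}
\end{equation}
\end{lemma}

\begin{proof}
All the $O_P$ and $o_P$ estimates below are uniform over the backgrounds.

\emph{Step 1: bounded increments.} By (H2) we can choose $L=L_N\to\infty$
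with $L^2\log(2|\cP_N|)=o(N)$. Fix a background, set $S_{t_0}=S$, and define
recursively
\[
  w_t=w_{S_{t-1}}\ ,\qquad
  \Psi_t=\Psi_{S_{t-1}}\ ,\qquad
  a_t(x)=f(0)+\av{|x\cdot w_t|}\ .
\]
The list $S_t$ is $S_{t-1}$ with $x_t$ added if $a_t(x_t)\le L$; otherwise
day $t$ is skipped. The functions $a_t$ and $\Psi_t$ are
$\cF_{t-1}$-measurable, and $0\le\Psi_t\le a_t$.

By (\ref{eq:mono}) and (\ref{eq:few}), Lemma~\ref{le:chain} applies to
$u_t=w_t-w_S$ with $\omega_t=2(V(S_{t-1})-V(S))/(\eps T)$. This is true for
each value of $g$ and of the artificial days. Averaging,
\begin{equation}
  \sum_{t\in J}\mu_t\Big(\av{(x\cdot(w_t-w_S))^2}\Big)
  \le C_p\,\Omega\,|J|\,\|\mu_J\|^2\ .
  \label{eq:slow}
\end{equation}
In particular $\sum_t\mu_t(a_t^2)=O_P(T)$.

\emph{Step 2: passing to one-day forecasts.} The number of skipped days has
compensator at most $L^{-2}\sum_t\mu_t(a_t^2)=o_P(T)$. Next,
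\[
  \av{V(S_{t_1})-V(S)}=\sum_{t\in J}\Psi_t(x_t)\one\{a_t(x_t)\le L\}\ ,
\]
and the compensator of this sum differs from $\sum_t\mu_t(\Psi_t)$ by at most
$L^{-1}\sum_t\mu_t(a_t^2)=o_P(T)$. Both sums have terms in $[0,L]$. By
Azuma's inequality, they deviate from their compensators by $\delta T$ with
probability at most $2e^{-\delta^2T/(2L^2)}$. Our choice of $L$ allows a
union bound over the backgrounds. So $o_P(T)$ days are skipped, and by
(\ref{eq:mono}) and (\ref{eq:few}) restoring them costs $o_P(T)$. We obtain
\[
  \av{V(S,x_J)-V(S)}=\sum_{t\in J}\mu_t(\Psi_t)+o_P(T)\ .
\]

\emph{Step 3: freezing the cavity function.} The function $\psi_{S_{t-1}}$
depends on the list only through $w_t$. Lemma~\ref{le:trunc} therefore gives
\begin{equation}
  |\Psi_t(x)-\psi_S(x)|\le\eta\Big(1+\av{(x\cdot w_t)^2}+\tau\Big)
  +C_\eta\av{|x\cdot(w_t-w_S)|}\ .
  \label{eq:freeze}
\end{equation}
Integrate against $\mu_t$ and sum over $t$. We use (\ref{eq:slow}), the
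Cauchy--Schwarz inequality and $\mu_J(\tau)\le\|\mu_J\|^2N/(\eps^2T)$. The
result is
\[
  \Big|\sum_{t\in J}\mu_t(\Psi_t)-\sum_{t\in J}\mu_t(\psi_S)\Big|
  \le|J|\big(1+\|\mu_J\|^2\big)\mathrm{err}(\Omega)\ .
\]

\emph{Step 4: passing to $m$-day forecasts.} The function $\psi_S$ is bounded
and $\cF_{t_0}$-measurable. For $t\ge t_0+m$, the bounded variable
$\xi_t=\mu_t(\psi_S)-\nu_t(\psi_S)$ is $\cF_t$-measurable and has mean zero
given $\cF_{t-m}$. Sorting these days by their residue modulo $m$ splits
$\sum\xi_t$ into $m$ martingales. Hoeffding's lemma and the convexity of the
exponential give $\E\exp(\theta\sum\xi_t)\le\exp(C_\eta\theta^2mT)$. Hence
$\Prob(|\sum\xi_t|>\delta T)\le2e^{-c\delta^2T/m}$, and (H2) again allows a
union bound. The first $m$ days contribute $O(m)=o(T)$. This proves
(\ref{eq:real}).

For (\ref{eq:art}), add the artificial days one at a time, without skipping,
and include them in the brackets. Then
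$\av{V(S,\tilde x_J)-V(S)}=\sum_t\tilde\pi(\Psi_t)$ exactly, and
$\av{|w_t-w_S|^2}\le\tilde\Omega$ by (\ref{eq:mono}). It remains to integrate
(\ref{eq:freeze}) against $\tilde\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Write $\pi_b=\pi_{J_b}$. Let $U_b$ be the value of $\av V$ when the first $b$
blocks are real and each later block $b'$ is artificial with law $\pi_{b'}$.
These laws depend on the record, which is why Lemma~\ref{le:block} was made
uniform. Both $U_b$ and $U_{b-1}$ are obtained by adding one block to the
same background $S$. By (H2) and (\ref{eq:cont}),
$\nu_{J_b}(\psi_S)-\pi_b(\psi_S)=o_P(1)$. Thus $|U_b-U_{b-1}|$ is at most the
sum of the right-hand sides of (\ref{eq:real}) and (\ref{eq:art}).

Fix $\delta>0$. By (H1) and Lemma~\ref{le:ui} there is $K'$, independent of
$B$, such that for large $N$ the event
\[
  G\le K'\ ,\qquad\|\pi\|\le K'\ ,\qquad
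  \frac1B\sum_b\big(\|\mu_{J_b}\|^p+\|\pi_b\|^p\big)\le K'
\]
has probability at least $1-\delta$. We work on this event, and let the
constants depend on $K'$. Since $\|\pi_b\|\le(K'B)^{1/p}$, all the $\Omega$
and $\tilde\Omega$ are at most $CB^{-2c}$ for some $c>0$. Summing over the
blocks,
\begin{equation}
  |U_B-U_0|/T\le C\eta+C_\eta B^{-c}+o_P(1)\ .
  \label{eq:tele}
\end{equation}

In $U_0$ all days are artificial. Compare them with $T$ independent draws
from $\pi'=\sum_b(|J_b|/T)\pi_b$. The number of draws from $\pi_b$ differs
from $|J_b|$ by at most $\sqrt T$ on average. By (\ref{eq:mono}) each such
draw changes $\av V$ by at most $f(0)+\|\pi_b\|$, so the total change is
$o(T)$. Next, $d(\pi',\pi)=o_P(1)$ by (H2). Replace the draws from $\pi'$ by
draws from $\pi$, one at a time. Each replacement changes $\av V$ by
$\pi(\Psi_S)-\pi'(\Psi_S)$ for some $S$. By Lemma~\ref{le:trunc} this is at
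most $C\eta+o_P(1)$ in absolute value, uniformly in $S$.

Together with (\ref{eq:reg}) and (\ref{eq:tele}), this gives
\[
  |\cE(x_1,\ldots,x_T)-e(\pi)|\le\eps(1+2\sqrt r)+C\eta+C_\eta B^{-c}+o_P(1)\ .
\]
We let $N\to\infty$, then $B\to\infty$, then $\eta\to0$, and finally
$\eps\to0$. As $\delta$ is arbitrary, (a) follows for $f\ge0$.

For general $f$ we may assume $f(0)=0$. The result holds for $\max(f,-L)$,
which is non-negative up to an additive constant. Replacing $f$ by this
function changes $\cE$ by at most $\min(L^{1-\alpha}G,G_1)$, where
$G_1=\sup_{|w|\le1}T^{-1}\sum_t|w\cdot x_t|$. For large $L$ this is small in
probability. For independent days of law $\pi$ with $\|\pi\|\le K'$ it is
also small in expectation. Indeed $G_1$ is then tight by Lemma~\ref{le:ui},
and has bounded variance by the Efron--Stein inequality, so it is bounded in
$L^2$. This proves (a).

For (b), let $\cE_\theta$ be the cost with $R$ replaced by $R+\theta O_N$,
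where $\theta>0$. For any record, strong convexity gives
\[
  -\theta^2/(4\lambda)\le\cE_\theta-\cE_0-\theta O_N(w^*)\le0\ .
\]
Apply (a) to $\cE_\theta$ and $\cE_0$, divide by $\theta$, and let
$\theta\to0$. \qed


\section{Expected shortfall \label{sect:ES}}

\subsection{The minimization problem}

We now take the problem of ref.~\cite{cm}, where only the budget is
constrained. Portfolios are $w=w^0+u$, where $w^0=N^{-1/2}(1,\ldots,1)$ and
$u\perp w^0$ is a zero-cost position of any size. With losses
$\ell_t=-w\cdot x_t$ and $0<\beta<1$, the risk $\varrho$ is one of
\begin{equation}
  \mathrm{AD}(w)=\frac1T\sum_t|\ell_t|\ ,\qquad
  \mathrm{ES}(w)=\min_v\bigg\{v+\frac1{(1-\beta)T}\sum_t(\ell_t-v)_+\bigg\}\ .
\end{equation}
Each is the maximum of $T^{-1}\sum_tD_t\ell_t$ over weights $D_t$. The
constraint is $|D|\le1$ for AD. For ES it is $0\le D\le1/(1-\beta)$, with
mean one.

Let $\sigma>0$ be a random variable with a fixed law and
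$\E\sigma^p<\infty$, and let $\xi$ be an independent standard Gaussian
variable. Let $\cD$ be the set of variables $P=\sigma D$, where $D$ is a
function of $(\sigma,\xi)$ which obeys the constraint above. Define
\begin{equation}
  \Gamma_b(a)=\max_{P\in\cD}\Big\{\sqrt{b^2+a^2}\;\E[P\xi]
  -a\sqrt{r\,\E P^2}\Big\}\ ,\qquad
  r_c=\sup_{P\in\cD\setminus\{0\}}\frac{\E[P\xi]^2}{\E P^2}\ .
  \label{eq:Gamma}
\end{equation}
The maximum is attained by weak compactness. For AD, truncations of $\xi$
show that $r_c=1$. Formula (\ref{eq:Gamma}) is a dual form of the replica
solution. The functional of ref.~\cite{cm} is recovered, up to
normalization, by writing
$-a\sqrt{r\E P^2}=\max_{\Delta>0}\{-\Delta\E P^2/2-ra^2/(2\Delta)\}$ and
optimizing over $P$.

By symmetry we may restrict (\ref{eq:Gamma}) to $\E[P\xi]\ge0$. If $r<r_c$,
some $P$ has $\E[P\xi]>\sqrt{r\E P^2}$, so $\Gamma_1$ is positive and tends
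to infinity with $a$. Every maximizer then has $\E[P\xi]>0$, which makes
$\Gamma_1$ strictly convex. Let $a_*\ge0$ be its minimizer and
$q_*=\sqrt{1+a_*^2}$.

\subsection{The phase diagram}

For isotropic Gaussian mixtures the true risk of $w$ is $|w|$ times that of
$w^0$, so $|w|$ measures the estimation error.

\begin{theorem}\label{th:phase}
Assume (H1) and (H2), with $\pi$ the law of $\sigma z$ and $z$ a standard
Gaussian vector independent of $\sigma$. Assume also that under $\bar\mu$ the
variables $u\cdot x$, $|u|=1$, have densities with a common bound which is
$O_P(1)$.
\begin{itemize}
\item[(a)] If $r>r_c$, the expected shortfall is unbounded below with
probability tending to one.
\item[(b)] If $r<r_c$, for either risk an optimal portfolio exists with
probability tending to one, and the optimal risk tends to $\Gamma_1(a_*)$ in
probability.
\item[(c)] If $r<r_c$, all optimal portfolios have $|w|\ge q_*-o_P(1)$. If
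$\lambda_N\downarrow0$ slowly enough, the norm of the minimizer of
$\varrho(w)+\lambda_N|w|^2$ tends to $q_*$ in probability.
\end{itemize}
\end{theorem}

The hypotheses hold in case (i) of Proposition~\ref{pr:models} if the $z_t$
are standard Gaussian, the histogram of the $\sigma_t$ converges weakly in
probability to the law of $\sigma$, and $T^{-1}\sum_t\sigma_t^{-1}=O_P(1)$.
The recipe of ref.~\cite{cm} is then correct whatever the dependence of the
volatility on past returns.

We use the convex Gaussian min-max theorem~\cite{gordon,toh}. Let the matrix
$Z$ and the vectors $g,h$ be independent and standard Gaussian. Let $u$ and
$P$ range over compact convex sets, and let $\Phi(u,P)$ be continuous, convex
in $u$ and concave in $P$. Put
\[
  M=\min_u\max_P\{P\cdot Zu+\Phi\}\ ,\qquad
  M'=\min_u\max_P\{|u|\,g\cdot P+|P|\,h\cdot u+\Phi\}\ .
\]
Then, for all $c\in\R$ and $\delta>0$,
\begin{equation}
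  \Prob(|M-c|>\delta)\le2\,\Prob(|M'-c|\ge\delta)\ .
  \label{eq:cgmt}
\end{equation}

\begin{proof}
\emph{Step 1: bounded positions.} We claim that, for $b\in\{0,1\}$ and fixed
$\rho$,
\begin{equation}
  \min_{u\perp w^0,\ |u|\le\rho}\varrho(bw^0+u)\ \longrightarrow\
  \min_{0\le a\le\rho}\Gamma_b(a)\qquad\text{in probability.}
  \label{eq:ball}
\end{equation}
The same holds for $\varrho_\theta=(1-\theta)\mathrm{ES}+\theta\bar\ell$,
where $\bar\ell$ is the mean loss, if $D$ is replaced by $(1-\theta)D+\theta$
in (\ref{eq:Gamma}).

Take first independent days of law $\pi$. Condition on the $\sigma_t$ and on
$y_t=-w^0\cdot z_t$, and apply (\ref{eq:cgmt}) with $P_t=\sigma_tD_t$. In
$M'$ the best direction of $u$ is that of $-h$, which leaves
\[
  \min_{0\le a\le\rho}\ \max_D\ \frac1T\Big\{\sum_tP_t(by_t+ag_t)
  -a|h||P|\Big\}\ .
\]
The inner maximum is a function of $|h|/\sqrt T$ and of the empirical law of
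the pairs $(\sigma_t,\sigma_t(by_t+ag_t))$. It is continuous in the quadratic
Wasserstein distance: given a coupling of two laws, the bounded weights $D$
are carried from one to the other by conditional expectation. It therefore
converges to $\Gamma_b(a)$, uniformly in $a\le\rho$ by equicontinuity.

For AD, Theorem~\ref{th:main} transfers this limit to the real record. For
ES and $\varrho_\theta$, the problem at fixed $v$ has the form
(\ref{eq:cost}). Theorem~\ref{th:main} applies to the real and to the
independent record, so their costs differ by $o_P(1)$. These costs are
uniformly Lipschitz in $v$. The optimal $v$ is a $\beta$-quantile of the
losses, hence $O_P(1)$ by Lemma~\ref{le:ui}. A finite grid in $v$ now gives
(\ref{eq:ball}).

\emph{Step 2: the infeasible phase.} For ES, $\E P^2$ is bounded away from
zero on $\cD$. If $r>r_c$ we thus have $\Gamma_0(1)<0$. By (\ref{eq:ball}),
with probability tending to one some zero-cost $u$ has $\mathrm{ES}(u)<0$.
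Subadditivity gives $\mathrm{ES}(w^0+ku)\to-\infty$ as $k\to\infty$, which is
(a).

\emph{Step 3: no position has almost constant returns.} Let $r<1$. We show
that
\[
  \kappa=\inf_{|u|=1,\ v\in\R}\frac1T\sum_t|u\cdot x_t-v|
\]
satisfies $1/\kappa=O_P(1)$. Work on an event where $G$ and the density bound
are at most $K'$, and fix $r'\in(r,1)$. Suppose $\kappa<\delta<1$. The
corresponding $v$ is bounded, so some point of a fixed $\delta$-net, of size
$(C/\delta)^{N+1}$, has average at most $C\delta$. For this point, at least
$r'T$ days satisfy $|u\cdot x_t-v|\le C\delta/(1-r')$. The number $n$ of such
days has compensator $\tilde n\le C'\delta T$, and
$\E[\delta^{-n}e^{-\tilde n/\delta}]\le1$. The probability in question is
therefore at most $(C/\delta)^{N+1}\delta^{r'T}e^{C'T}$. This tends to zero
when $\delta$ is small.

\emph{Step 4: the feasible phase.} Let $r<r_c$, and note that $r_c\le1$. For
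a zero-cost unit vector $u$ we have $\mathrm{AD}(u)\ge\kappa$. For ES, choose
$\theta>0$ so small that the threshold of $\varrho_\theta$ still exceeds $r$.
Then $\varrho_\theta(u)\ge-o_P(1)$ uniformly in $u$, by (\ref{eq:ball}). The
definition of ES gives $\mathrm{ES}(u)-\bar\ell(u)\ge\beta\kappa$. Hence
\[
  \mathrm{ES}(u)=\varrho_\theta(u)+\theta\big(\mathrm{ES}(u)-\bar\ell(u)\big)
  \ge\theta\beta\kappa-o_P(1)\ .
\]
Both risks are positively homogeneous, and
$\varrho(w^0+u)\ge\varrho(u)-\varrho(-w^0)$. So minimizers exist with
probability tending to one, and their norm is $O_P(1)$. Now (\ref{eq:ball})
with large $\rho$ gives (b).

For $\rho<a_*$ the limit (\ref{eq:ball}) is larger than $\Gamma_1(a_*)$. Any
portfolio with risk $\Gamma_1(a_*)+o_P(1)$ therefore has
$|u|\ge a_*-o_P(1)$. On the other hand, (\ref{eq:ball}) with $\rho=a_*$
provides such a portfolio with $|u|\le a_*$. Comparing with it, the minimizer
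of $\varrho+\lambda|w|^2$ has $\lambda|u|^2\le\lambda a_*^2+o_P(1)$ and risk
at most $\Gamma_1(a_*)+\lambda a_*^2+o_P(1)$. Letting $\lambda$ tend to zero
slowly gives (c).
\end{proof}

\subsection{A feedback which moves the transition}

In ref.~\cite{cm} the max-loss threshold $N/T=1/2$ was observed to be
insensitive to the volatility. For independent days this follows from
Wendel's theorem~\cite{wendel}: $M$ independent symmetric vectors with
densities in $\R^n$ lie in a common open half-space with probability
$\Prob(\mathrm{Bin}(M-1,1/2)\le n-1)$. It fails for a martingale in which the
trend portfolio becomes slightly calmer after its rise.

Let $T$ be even, let the $z_t$ be independent standard Gaussian vectors, and
fix $\gamma\in(0,1)$. Put $x_t=z_t$ for $t\le T/2$. Let $\bar x$ be the mean
of these returns projected orthogonally to $w^0$, and let
$n=\bar x/|\bar x|$. For $t>T/2$ put
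\begin{equation}
  x_t=z_t-(1-\gamma)(n\cdot z_t)\,n\ .
  \label{eq:feedback}
\end{equation}
All one-day forecasts are centered Gaussian, with covariance between
$\gamma^2I$ and $I$. Conditions (H1) and (H2) hold except for the requirement
$o(N)$, in either of two ways. One can take $m=T$ and
$\cP_N=\{\mathcal N(0,I)\}$, because $n$ is uniformly distributed. Or one can
take $m=1$ and round $n$ to a net, so that $N^{-1}\log|\cP_N|$ diverges as
slowly as we wish.

\begin{theorem}\label{th:counter}
For every $\gamma\in(0,1)$ there is $r_\gamma<1/2$ with the following
property. If $r_\gamma<r<1/2$, there is $c>0$ such that, with probability
tending to one, some zero-cost position $u$ with $|u|\le2$ has
$u\cdot x_t\ge c$ on every day. The max-loss and the expected shortfall are
then unbounded below. The conclusion of Theorem~\ref{th:main}(a) fails for
both of the above choices of $\cP_N$.
\end{theorem}

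\begin{proof}
Consider positions $an+u$, with $u$ orthogonal to $n$ and $w^0$ and
$|u|\le1$. A Gaussian sample mean is independent of the centered sample.
Given $\bar x$, the returns over the two halves can thus be written as
\[
  a|\bar x|\one+\Pi(ay_1+Z_1u)\qquad\text{and}\qquad a\gamma y_2+Z_2u\ .
\]
Here $y_1,y_2,Z_1,Z_2$ are independent and standard Gaussian, and $\Pi$
subtracts the mean of the coordinates. Also $|\bar x|^2\to2r$.

Condition on $\bar x,y_1,y_2$, and stack $Z_1,Z_2$ into a matrix $Z$. All
returns are at least $c$ exactly when $Zu$ lies in a certain closed convex
set. Let $\mathcal K$ be its intersection with the ball of radius $T$. Apply
(\ref{eq:cgmt}) with $|P|\le1$ and $\Phi=-\max_{k\in\mathcal K}P\cdot k$, so
that $M=\min_u\mathrm{dist}(Zu,\mathcal K)$. We have $M'=0$ as soon as some
$k\in\mathcal K$ satisfies $|k-g|\le|h|$. It is enough to find such a $k$
with probability tending to one.

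Put $\xi_1=ay_1+g_1$ and $\xi_2=a\gamma y_2+g_2$, and write
$\xi_\pm=\max(\pm\xi,0)$. Choose
\[
  k_1=g_1+\Pi(\xi_1)_-\ ,\qquad k_2=g_2+(\xi_2)_-+c\one\ .
\]
The returns of the second half are then at least $c$. Those of the first
half are $a|\bar x|\one+\Pi(\xi_1)_+$. By the law of large numbers, this
choice works for small $c$ provided that
\[
  2ra^2>\frac{1+a^2}{2\pi}\ ,\qquad
  \frac12\bigg[(1+a^2)\Big(\frac12-\frac1{2\pi}\Big)
  +\frac{1+\gamma^2a^2}2\bigg]<r\ .
\]
At $r=1/2$ and $a^2=1/(2\pi-1)$ the first condition is an equality, and the
left-hand side of the second equals $1/2-(1-\gamma^2)a^2/4$. Both conditions
therefore hold for a slightly larger $a$ and all $r$ close enough to $1/2$.

For the last assertion take $f(y)=(c-y)_+$, $R=0$, and for $W$ the zero-cost
ball of radius $2$. The real cost vanishes with probability tending to one.
Independent days drawn from $\pi$ are symmetric and have densities. If their
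cost is below $c\delta$, then all but $\delta T$ of them lie in an open
half-space. As $r<1/2$, Wendel's formula and a union bound over the omitted
days make this exponentially unlikely for small $\delta$. Hence $e(\pi)$ stays
away from zero.
\end{proof}


\section{Conclusions \label{sect:conclu}}

For convex Lipschitz risks on bounded sets of portfolios, and under the
moment condition (H1), the time dependence of the returns does not affect
the optimal cost as long as the forecast horizon times the information in
the averaged forecasts is small compared with $N$. Calculations made for
independent days then carry over to records with volatility clustering and
leverage. For non-degenerate records whose averaged forecast is a Gaussian
scale mixture, this includes the whole feasibility diagram of expected
shortfall. At order $N$ the market can react to the very noise that the
optimizer is fitting, and even the threshold $1/2$ moves.

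Our results have two main limitations. They do not cover the variance, which
is not Lipschitz, or the value-at-risk, which is not convex. And for the
optimizer without any quadratic penalty, they give the replica estimation
error only as a lower bound; equality is proved with a vanishing penalty.


\end{document}
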